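# The multivariate Jackson-type inequality fails for spline networks with a fixed continuous pre-handling layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Rong and Xu obtained the Jackson rate $\omega(f,n^{-1/d})$ on $[0,1]^d$ by feeding a univariate network with a discontinuous distance that orders the cube. We prove that, for $d\ge2$, no finite family of fixed continuous features gives this uniform rate when each neuron reads one feature and the activation is piecewise polynomial. Knots and coefficients are unrestricted. The result is sharp: for every $\lambda_n\to\infty$, suitable fixed continuous features and the ramp activation give the rate $\omega(f,\lambda_nn^{-1/d})$. It follows that, with fixed continuous inner functions, Kolmogorov superpositions miss the outer smoothness $r/d$ allowed by metric entropy for a generic $f\in C^r$. For non-integer $r<d$, some $f\in C^r$ misses it even if the inner functions may depend on $f$, provided they are continuous and of bounded variation.

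*Keywords:* Neural networks; Jackson-type inequality; Kolmogorov superposition theorem; Free-knot splines; Lower bound

## 1. Introduction

A feed-forward network with one hidden layer and activation $\sigma$ computes

$$\sum_{i=1}^n c_i\sigma(\mathbf a_i\cdot\mathbf x+b_i),\qquad \mathbf x\in\mathbf I^d:=[0,1]^d. \tag{1.1}$$

The density problem for such networks is well understood [1,2]. For the complexity problem, the basic benchmark is the Jackson-type inequality

$$E_n(f)\le C\,\omega(f,n^{-1/d}), \tag{1.2}$$

where $E_n$ is the best uniform error and $\omega$ is the modulus of continuity. Chen [3] proved (1.2) for bounded sigmoidal $\sigma$ and $d=1$. In higher dimensions it is known for smooth non-polynomial activations [4] and for ReLU networks (see [5]).

Lin, Rong and Xu [6] traced the difficulty of extending Chen's proof to the lack of an order on the cube. They inserted a *pre-handling layer*, which replaces $\mathbf x$ by its distance from a base point along a path through a partition. A univariate sigmoidal network applied to this number satisfies (1.2) without training. Their distance is discontinuous, and it is rebuilt for every $n$.

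It is natural to ask for a continuous layer that is built once. Kolmogorov's theorem [7] solves the density problem for such layers: there are fixed continuous $\psi_{q,i}$ such that every $f\in C(\mathbf I^d)$ has the form

$$f(\mathbf x)=\sum_{q=1}^{Q}g_q\Big(\sum_{i=1}^d\psi_{q,i}(x_i)\Big), \tag{1.3}$$

with $Q=2d+1$ and continuous $g_q$. The inner functions can be Lipschitz [8], but not continuously differentiable [9].

The complexity problem depends on the regularity of the $g_q$, which has long been debated [10,11]. Lai and Shen [12] obtained rates under regularity assumptions on the outer function. Metric entropy shows that the class $C^r(\mathbf I^d)$ cannot be represented with outer smoothness greater than $r/d$ (see [9,13]). Schmidt-Hieber [14] transferred Hölder smoothness to the outer function with no loss in the approximation rate, using a discontinuous inner function. Entropy does not distinguish continuous inner functions from discontinuous ones, so it cannot decide the borderline exponent $r/d$. This is exactly the exponent that corresponds to (1.2).

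In this paper we decide the borderline case and show that the lack of an order is a real obstruction. Let $d\ge2$.

- For every fixed finite continuous layer, outer splines of fixed degree with $n$ free pieces fail to approximate $C^r$ at the rate $n^{-r/d}$ (Theorem 1).
- The loss can be made to grow arbitrarily slowly. This holds with linear splines for general features, and with splines of degree $d$ for features of Kolmogorov's form (Theorem 2).
- For non-integer $r<d$, some $f\in C^r$ has no representation (1.3) with $g_q\in C^{r/d}$ and continuous inner functions of bounded variation, even if these and $Q$ depend on $f$ (Theorem 3).

The main new step is topological. We show that the value of a superposition at almost any point can be recovered in infinitely many disjoint ways, each using boundedly many other values. The outer functions therefore form a very redundant code. We bound its information content by the random sampling idea that Katz and Trevisan [15] used for locally decodable codes.

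Section 2 defines the networks and gives the construction needed for the upper bound. Section 3 states and proves the theorems. Section 4 treats particular activations, and Section 5 concludes.

## 2. Construction of neural networks

A *continuous layer* is a finite family of functions $p_q,\psi_q\in C(\mathbf I^d)$, $1\le q\le Q$. We call the $\psi_q$ *features* and consider

$$N(\mathbf x)=\sum_{q=1}^Qp_q(\mathbf x)\,g_q(\psi_q(\mathbf x)). \tag{2.1}$$

Networks correspond to $p_q\equiv1$. General $p_q$ give the linear superpositions of [9].

Let $\Phi_{n,k}$ be the set of functions (2.1) in which each $g_q$ is a polynomial of degree at most $k$ on each of at most $n$ intervals partitioning $\mathbf R$. The intervals are arbitrary and may be points. No continuity or bound is imposed on $g_q$. With $\|\cdot\|$ the uniform norm, put

$$E_{n,k}(f):=\inf_{N\in\Phi_{n,k}}\|f-N\|,\qquad \omega(f,t):=\sup_{|\mathbf x-\mathbf y|\le t}|f(\mathbf x)-f(\mathbf y)|.$$

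The Banach space $C^r$ consists of the functions with $\lfloor r\rfloor$ continuous derivatives. If $r$ is not an integer, the highest derivatives must also be Hölder of order $r-\lfloor r\rfloor$.

We now build a layer that serves any prescribed finite range of resolutions, at a cost independent of that range. As in the early work on Hilbert's thirteenth problem (see [9]), the cube is mapped onto one-dimensional sets. Cubes are addressed by interleaving digits, as in [14].

Fix an integer $\ell\ge1$. For $J\ge1$, let $\chi_{\mathbf z}$, $\mathbf z\in2^{-J}\mathbf Z^d\cap\mathbf I^d$, be the tensor product hat functions. They sum to one. Write $z_i=0.z_{i,1}z_{i,2}\ldots$ in binary, using terminating expansions except for $1=0.11\ldots$. For $0\le j\le J$, let $D(\mathbf z)$ be the dyadic cube of side $2^{-j}$ given by the first $j$ digits of each coordinate.

Let $P_Df$ be the polynomial of degree less than $\ell$ in each variable that interpolates $f$ on a uniform grid of $\ell^d$ points in $D$. Define

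$$T_{j,J}f:=\sum_{\mathbf z}\chi_{\mathbf z}\,P_{D(\mathbf z)}f.$$

The support of $\chi_{\mathbf z}$ lies in the threefold dilate of $D(\mathbf z)$. Stability of interpolation and Taylor's formula therefore give

$$\|f-T_{j,J}f\|\le C\omega(f,2^{-j}),\qquad \|f-T_{j,J}f\|\le C2^{-jr}\|f\|_{C^r}\quad(0<r\le\ell), \tag{2.2}$$

with $C=C(d,\ell)$.

Fix $s\in\{1,d\}$ and write $\mathbf x=(\mathbf y_1,\dots,\mathbf y_s)$ with $\mathbf y_i\in\mathbf I^{d/s}$. A *label* is a pair $a=(\kappa,\beta)$ with $\kappa\in\{0,1,2,3\}^{d/s}$ and $\beta\in\{0,\dots,\ell-1\}^{d/s}$. A *system* $F$ is a family of continuous maps

$$F_{i,a}=(v_{i,a},w_{i,a}):\mathbf I^{d/s}\to\mathbf R^2,$$

one for each $i\le s$ and each label. We use the maximum norm in $\mathbf R^2$. The features of $F$ are the $4^s(4\ell)^d$ functions

$$\sum_{i=1}^s\big(\varepsilon_iv_{i,a_i}(\mathbf y_i)+\varepsilon_i'w_{i,a_i}(\mathbf y_i)\big),\qquad \varepsilon_i,\varepsilon_i'=\pm1. \tag{2.3}$$

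For $\delta$ a power of two, let

$$\Gamma_\delta:=\{(v,w): v\in\delta\mathbf Z\ \text{ or }\ w\in\delta\mathbf Z\}.$$

**Lemma 1.** *Let $F$ take values in $\Gamma_\delta\cap[-1,1]^2$, and let $0<\eta\le1$. There is $\Lambda=\Lambda(d,\delta,\eta)\ge1$ such that, for every sufficiently large $J$, some system $F'$ has the following properties.*

*(i) $\|F'-F\|\le\eta$, and $F'$ takes values in some $\Gamma_{\delta'}$.*

*(ii) For $0\le j\le J$, the function $T_{j,J}f$ has the form (2.1), with $p_q\equiv1$ and the features of $F'$. Each $g_q$ is a combination of fewer than $\Lambda2^{jd}$ functions $(t-b)_+^s$. The knots do not depend on $f$, and the coefficients are linear in finitely many samples of $f$.*

**Proof.** Since $\Gamma_\delta\subset\Gamma_{\delta/2}$, we may assume $\delta\le\eta/2$. Take $J$ so large that every $F_{i,a}$ oscillates by at most $\delta$ on cubes of side $4\cdot2^{-J}$. Put

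$$Z(\mathbf z):=\sum_{i=1}^d\sum_{l=1}^Jz_{i,l}\,2^{-(l-1)d-i}\in[0,1).$$

This is a multiple of $2^{-Jd}$, and the integer $\lfloor2^{jd}Z(\mathbf z)\rfloor$ identifies $D(\mathbf z)$. Grouping the coordinates into blocks gives $Z(\mathbf z)=\sum_{i\le s}Z_i(\mathbf z_i)$. Choose a power of two $\theta\le\delta/(2s+4)$ and $h>0$ with $sh<\theta2^{-Jd-1}$. Set $\alpha_i:=\theta(1+Z_i)$.

*The new system.* Let $a=(\kappa,\beta)$. For each node $\mathbf z\in2^{-J}(\kappa+4\mathbf Z^{d/s})\cap\mathbf I^{d/s}$, put $\rho:=2^J|\mathbf y-\mathbf z|_\infty$. The cubes $\{\rho\le2\}$ have disjoint interiors, and outside them we keep $F_{i,a}$. Let $\mathbf u\in\delta\mathbf Z^2$ be a lattice point nearest to $F_{i,a}(\mathbf z)$.

- For $3/2\le\rho\le2$, put $F'_{i,a}(\mathbf y):=F_{i,a}(\mathbf z+(2\rho-3)(\mathbf y-\mathbf z))$.
- As $\rho$ decreases from $3/2$ to $1$, let $F'_{i,a}$ run along $\Gamma_\delta$ from $F_{i,a}(\mathbf z)$ straight to $\mathbf u$, and then to $\mathbf u+(\alpha_i(\mathbf z),0)$.
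- For $\rho\le1$, put $F'_{i,a}(\mathbf y):=\mathbf u+(\alpha_i(\mathbf z),\,h\chi_{\mathbf z}(\mathbf y)\mathbf y^\beta)$, where $\chi_{\mathbf z}$ is now the hat function in $d/s$ variables.

This map is continuous and within $2\delta$ of $F_{i,a}$. The numbers $\alpha_i(\mathbf z)$ are dyadic rationals, so (i) holds.

*Cancellation.* Fix labels $a_1,\dots,a_s$ and a $\delta$-periodic function $G$. Apply $G$ to each feature (2.3) of $F'$ with these labels, multiply by $\prod_i\varepsilon_i\varepsilon_i'$, and sum over the signs. Call the result $WG(\mathbf x)$.

Suppose that some $\mathbf y_i$ lies in none of the cubes $\{\rho\le1\}$ belonging to $a_i$. Then one coordinate of $F'_{i,a_i}(\mathbf y_i)$ is in $\delta\mathbf Z$. Reversing the corresponding sign pairs off the terms, so $WG(\mathbf x)=0$.

Otherwise each $\mathbf y_i$ lies in the cube $\{\rho\le1\}$ of a unique node $\mathbf z_i$. With $h_i:=h\chi_{\mathbf z_i}(\mathbf y_i)\mathbf y_i^{\beta_i}$, periodicity gives

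$$WG(\mathbf x)=\sum_{\varepsilon,\varepsilon'}\Big(\prod_i\varepsilon_i\varepsilon_i'\Big)\,G\Big(\sum_i\varepsilon_i\alpha_i(\mathbf z_i)+\sum_i\varepsilon_i'h_i\Big). \tag{2.4}$$

*Choice of $G$.* Let $b_\mu:=\theta(s+\mu2^{-jd}-2^{-Jd-1})$ for $0\le\mu\le2^{jd}$. Let $c_\mu$ be the coefficient of $\prod_i\mathbf y_i^{\beta_i}$ in $P_Df$, where $D$ is the cube numbered $\mu$. Choose a combination of the functions $(t-b_\mu)_+^s$, $\mu<2^{jd}$, whose $s$-th derivative equals $c_\mu/(2h)^s$ on $(b_\mu,b_{\mu+1})$.

Any $s+1$ distinct translates of $t^s$ span the polynomials of degree at most $s$. We can therefore add $s+1$ truncated powers with knots in $[\theta(s+1),\theta(s+2)]$ to obtain a function $G_0$ supported in $[b_0,\theta(s+2)]$. Let $G$ be its $\delta$-periodization. Then $G=G_0$ on $[-\theta(s+2),\theta(s+2)]$.

If some $\varepsilon_i=-1$, the argument in (2.4) lies in $(-\theta(s+2),b_0)$, where $G=0$. If all $\varepsilon_i=1$, it lies within $sh$ of $\theta(s+Z(\mathbf z))$, where $\mathbf z=(\mathbf z_1,\dots,\mathbf z_s)$. It is then in $(b_\mu,b_{\mu+1})$ with $\mu=\lfloor2^{jd}Z(\mathbf z)\rfloor$. Thus (2.4) is a mixed difference of order $s$ of one polynomial, and

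$$WG(\mathbf x)=2^sh_1\cdots h_s\,\frac{c_\mu}{(2h)^s}=\chi_{\mathbf z}(\mathbf x)\,c_\mu\prod_i\mathbf y_i^{\beta_i}.$$

Summing over the labels gives $T_{j,J}f$.

The features take values in $[-4s,4s]$, so at most $8s/\delta+2$ translates of $G_0$ are needed. Each uses $2^{jd}+s+1$ truncated powers. This proves (ii) with $\Lambda=(8d/\delta+2)(d+2)+1$. ∎

## 3. Main results

We begin with the lower bound.

**Theorem 1.** *Let $d\ge2$, $r>0$ and $k\ge0$. For every continuous layer,*

$$\lim_{n\to\infty}\ n^{r/d}\sup_{\|f\|_{C^r}\le1}E_{n,k}(f)=\infty. \tag{3.1}$$

*Moreover, the functions with $E_{n,k}(f)=O(n^{-r/d})$ form a meagre subset of $C^r(\mathbf I^d)$.*

The proof needs three lemmas. The first uses the following classical facts.

- An uncountable $G_\delta$ subset of $\mathbf R^d$ contains a Cantor set [16].
- If the two-element subsets of a Cantor set are split into finitely many Borel classes, then some Cantor subset has all its pairs in one class (Galvin's theorem [16, Theorem 19.7]).
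- For $d\ge2$, removing a zero-dimensional set from an open ball of $\mathbf R^d$ leaves it connected [17, Theorem IV.4].

Define $e(\mathbf x,\mathbf y)\in\{0,1\}^Q$ by setting $e_q(\mathbf x,\mathbf y)=1$ exactly when $\psi_q(\mathbf y)=\psi_q(\mathbf x)$. A vector $e$ is *recurrent at* $\mathbf x$ if $e(\mathbf x,\mathbf y)=e$ for points $\mathbf y\ne\mathbf x$ arbitrarily near $\mathbf x$.

**Lemma 2.** *Let $d\ge2$. For all but countably many interior points $\mathbf x$, the vector $\mathbf 1=(1,\dots,1)$ is a linear combination of vectors recurrent at $\mathbf x$.*

**Proof.** There are finitely many subspaces that are spanned by vectors of $\{0,1\}^Q$ and do not contain $\mathbf 1$. For each, fix a vector $c$ orthogonal to it with $\sum_qc_q=1$.

Every $\mathbf y\ne\mathbf x$ close enough to $\mathbf x$ has $e(\mathbf x,\mathbf y)$ recurrent. Hence, for each exceptional $\mathbf x$, one of these vectors $c$ and some rational open ball $U\subset\mathbf I^d$ containing $\mathbf x$ satisfy

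$$\sum_qc_q\,e_q(\mathbf x,\mathbf y)=0\qquad\text{for all }\mathbf y\in U\setminus\{\mathbf x\}. \tag{3.2}$$

It suffices to fix $c$ and $U$ and show that the set $X$ of all $\mathbf x\in U$ satisfying (3.2) is countable.

For each $e$, the set of pairs $(\mathbf x,\mathbf y)\in U^2$ with $\mathbf x\ne\mathbf y$ and $e(\mathbf x,\mathbf y)=e$ is the intersection of an open and a closed set. It is therefore $\sigma$-compact, and so is its projection. Thus $X$ is a $G_\delta$ set.

Suppose that $X$ is uncountable. Take a Cantor subset and order it by a homeomorphism with the ternary set. Classify pairs $\mathbf x\prec\mathbf x'$ by the signs of all differences $\psi_q(\mathbf x')-\psi_q(\mathbf x)$. Galvin's theorem gives a Cantor set $\mathcal C\subset X$ on which every $\psi_q$ is constant or strictly monotone. Replacing $\psi_q$ by $-\psi_q$ does not change $e$, so we may assume that the monotone features increase.

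We can discard the features that are constant on $\mathcal C$. Indeed, for fixed $\mathbf y$ their total contribution to (3.2) does not depend on $\mathbf x\in\mathcal C$, while the increasing features contribute nothing for all but finitely many $\mathbf x\in\mathcal C$. So this contribution is always zero. Taking $\mathbf y\in\mathcal C$ shows that the discarded coefficients sum to zero. Both (3.2) on $\mathcal C$ and $\sum c_q=1$ therefore hold for the remaining features.

Let $\mu$ be a non-atomic probability measure on $\mathcal C$, and put

$$L_q(t):=\mu\{\mathbf x\in\mathcal C:\psi_q(\mathbf x)\le t\},\qquad L(\mathbf x):=\mu\{\mathbf x'\in\mathcal C:\mathbf x'\preceq\mathbf x\}.$$

Each $L_q$ is continuous, and $L_q(\psi_q(\mathbf x))=L(\mathbf x)$ on $\mathcal C$. Outside the compact set $\psi_q(\mathcal C)$, the function $L_q$ is locally constant, so it takes only countably many values there. Consider the continuous function

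$$H(\mathbf y):=\sum_qc_qL_q(\psi_q(\mathbf y)).$$

Let $\mathbf y\in U\setminus\mathcal C$. Group the indices $q$ with $\psi_q(\mathbf y)\in\psi_q(\mathcal C)$ according to the unique $\mathbf x\in\mathcal C$ with $\psi_q(\mathbf x)=\psi_q(\mathbf y)$. By (3.2), each group contributes

$$L(\mathbf x)\sum_qc_qe_q(\mathbf x,\mathbf y)=0.$$

The other terms have values in a fixed countable set. So $H$ takes countably many values on the connected set $U\setminus\mathcal C$, and is constant there. This set is dense, so $H$ is constant on $U$. But $H=L$ on $\mathcal C$, and $L$ is not constant. ∎

A *recovery set* for $\mathbf x$, with constant $A$, consists of points $\mathbf y_0,\dots,\mathbf y_Q\ne\mathbf x$ and numbers $\gamma_i$ such that $\sum|\gamma_i|\le A$ and

$$p_q(\mathbf x)=\sum_i\gamma_i\,p_q(\mathbf y_i)\,e_q(\mathbf x,\mathbf y_i)\qquad(1\le q\le Q).$$

Whatever the outer functions are, (2.1) then satisfies

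$$N(\mathbf x)=\sum_i\gamma_i\Big[N(\mathbf y_i)-\sum_{q:\,e_q(\mathbf x,\mathbf y_i)=0}p_q(\mathbf y_i)\,g_q(\psi_q(\mathbf y_i))\Big]. \tag{3.3}$$

The pairs $(q,\psi_q(\mathbf y_i))$ occurring in the inner sum are the *arguments* of the recovery set.

Call $\mathbf x$ *$(t,\delta)$-recoverable* if it has $t$ recovery sets that are separated as follows: points from different sets are more than $\delta$ apart, and so are arguments from different sets with the same $q$. Call the layer *$(t,\delta)$-redundant* if such points form a set of outer measure greater than $3/4$.

**Lemma 3.** *Let $d\ge2$. There is $A=A(Q)$ such that, for every $t$, every continuous layer with $Q$ features is $(t,\delta)$-redundant for all small $\delta>0$.*

**Proof.** Let $\mathbf x$ be a non-exceptional point of Lemma 2. Since $\{0,1\}^Q$ has finitely many subsets, we can write $\mathbf 1=\sum b_ee$, with each $e$ recurrent and $\sum|b_e|\le A/2$, where $A$ depends only on $Q$.

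Given a neighbourhood $V$ of $\mathbf x$, let $S$ be the convex hull of the vectors

$$\pm\big(p_q(\mathbf y)\,e_q(\mathbf x,\mathbf y)\big)_q,\qquad \mathbf y\in V\setminus\{\mathbf x\}.$$

By continuity, $(p_q(\mathbf x)e_q)_q\in\overline S$ for every recurrent $e$. Hence $(p_q(\mathbf x))_q\in(A/2)\overline S$. The origin lies in the relative interior of $S$, so $\overline S\subset2S$. Carathéodory's theorem now gives a recovery set inside $V$.

Choose $t$ recovery sets in succession. At each step, take $V$ so small that on it $|\mathbf y-\mathbf x|$ and all $|\psi_q(\mathbf y)-\psi_q(\mathbf x)|$ are smaller than every nonzero quantity of this kind at earlier points. Different sets then share no point and no argument. Thus $\mathbf x$ is $(t,\delta)$-recoverable for small $\delta$. The lemma follows because outer measure is continuous along increasing unions. ∎

From now on $A$ is this constant. Divide $\mathbf I^d$ into $M=m^d$ equal cubes $\Delta$. The *core* of $\Delta$ is the concentric cube with three quarters of its volume. Let $\varphi_\Delta$ be rescaled copies of one smooth function with values in $[0,1]$, supported in the interior of $\Delta$ and equal to one on its core. For $\tau\in\{\pm1\}^M$ put

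$$f_\tau:=\sum_\Delta\tau_\Delta\varphi_\Delta,\qquad\text{so that}\quad\|f_\tau\|_{C^r}\le C(d,r)\,m^r.$$

**Lemma 4.** *For all integers $Q,K\ge1$ and $k\ge0$ there is $t$ with the following property. Let a layer with $Q$ features be $(t,\delta)$-redundant, with $\|\psi_q\|\le B$, and let $m\ge m_0(d,B,\delta)$. Then, for every $f_0\in C(\mathbf I^d)$ and $a>0$, at most $2^{3M/4}$ vectors $\tau$ satisfy*

$$E_{KM,k}(f_0+af_\tau)<\frac a{A+1}. \tag{3.4}$$

**Proof.** Let $\theta\in(0,1/2)$ be small, to be fixed in terms of $Q,K,k$. Put $t:=\lceil\theta^{-(Q+1)^2}\log(1/\theta)\rceil$. Take $m$ so large that $\sqrt d/m\le\delta$ and $M\ge2B/\delta+3$.

Let $\mathcal D$ be the set of cubes whose core contains a $(t,\delta)$-recoverable point. Then $\#\mathcal D\ge M/2$, since otherwise these points would miss a measurable set of volume greater than $3/8$.

For each $\Delta\in\mathcal D$, fix such a point $\mathbf x_\Delta$ and its $t$ recovery sets. Assign each point of these sets to a cube containing it. Let $T$ be the set of all their arguments, ordered lexicographically. Then $\#T\le tQ(Q+1)M$. None of these choices depends on $\tau$.

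*Random sampling.* Suppose that $\tau$ satisfies (3.4). Put $f:=f_0+af_\tau$ and choose $N\in\Phi_{KM,k}$ with $\|f-N\|<a/(A+1)$. For each $q$, restrict the partition of $g_q$ to $[-B,B]$ and refine it into at most $(K+1)M$ intervals of length at most $\delta$.

Call these intervals, counted separately for each $q$, and the $M$ cubes *cells*. Keep each cell independently with probability $\theta$.

The points and arguments of one recovery set occupy at most $(Q+1)^2$ cells. Different recovery sets of the same $\mathbf x_\Delta$ occupy disjoint collections of cells. Say that $\Delta\in\mathcal D$ is *lost* if none of its recovery sets has all its cells kept. This has probability at most

$$\big(1-\theta^{(Q+1)^2}\big)^t\le\theta.$$

So there is an outcome in which the number of kept cells plus the number of lost cubes is at most

$$u:=\theta\,(Q(K+1)+2)\,M.$$

*Encoding.* For this outcome, record:

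1. the signs $\tau_\Delta$ for $\Delta\notin\mathcal D$;
2. the kept cubes and the lost cubes, with their signs;
3. the nonempty intersections of the kept intervals with $T$.

Item 1 has at most $2^{M/2}$ values. Item 3 consists of disjoint runs in $T$, so it is determined by the set of their first elements and the set of their last elements. We use the inequality

$$\sum_{i\le u}\binom Ri\le(\mathrm eR/u)^u\qquad(0<u\le R).$$

Since $\log t=O(\log(1/\theta))$, items 2 and 3 have at most $\exp(C\theta\log(1/\theta)M)$ values, with $C=C(Q,K)$.

*Decoding.* Fix a record, and let $\Delta\in\mathcal D$ not be lost. The record identifies the first recovery set of $\mathbf x_\Delta$ whose cells are all kept. It also determines $f(\mathbf y_i)$ at the points of that set.

On the right of (3.3), replace $N(\mathbf y_i)$ by $f(\mathbf y_i)$ and then subtract $f_0(\mathbf x_\Delta)$. The result differs from $a\tau_\Delta$ by at most $(A+1)\|f-N\|<a$, so its sign is $\tau_\Delta$. It is an affine function, determined by the record, of the at most $(k+1)u$ polynomial coefficients on the recorded intervals.

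At most $M$ affine functions of $D$ variables have at most $\sum_{i\le D}\binom Mi$ strict sign patterns. The number of possible $\tau$ is therefore at most

$$2^{M/2}\exp\big(C'\theta\log(1/\theta)M\big),\qquad C'=C'(Q,K,k).$$

For small enough $\theta$ this is at most $2^{3M/4}$. ∎

**Proof of Theorem 1.** Fix $K$. Take $t$ from Lemma 4 and then $\delta$ from Lemma 3. For large $n$ put $m:=\lceil(n/K)^{1/d}\rceil$, so that $n\le KM$. Apply Lemma 4 with $f_0=0$ and $a=1/(C(d,r)m^r)$. Some $af_\tau$ in the unit ball of $C^r$ has $E_{n,k}(af_\tau)\ge a/(A+1)$. Hence

$$\liminf_{n\to\infty}\ n^{r/d}\sup_{\|f\|_{C^r}\le1}E_{n,k}(f)\ge\frac{K^{r/d}}{C(d,r)(A+1)}.$$

Since $A$ does not depend on $K$, this proves (3.1).

For $L\in\mathbf N$, the set of $f$ with $E_{n,k}(f)\le Ln^{-r/d}$ for all $n$ is closed in $C^r$. Suppose it contains a closed ball of radius $\rho$. Since $\Phi_{n,k}-\Phi_{n,k}\subset\Phi_{2n,k}$, we get $E_{2n,k}(f)\le2L\rho^{-1}n^{-r/d}$ on the unit ball, contrary to (3.1). So each of these sets is nowhere dense. ∎

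**Corollary 1.** *Let $d\ge2$ and $r>0$, and fix a continuous layer. The functions $f\in C^r(\mathbf I^d)$ of the form (2.1) with all $g_q\in C^{r/d}$ form a meagre set. For $r=d$, the same holds with $g_q$ of bounded variation.*

**Proof.** On a compact interval, a function in $C^{r/d}$ is within $O(n^{-r/d})$ of a piecewise Taylor polynomial with $n$ pieces. A function of variation $V$ is within $V/n$ of a step function with $n$ pieces. Now apply Theorem 1. ∎

In particular, a generic $C^d$ function is not K-Lipschitz in the sense of [12], however the inner functions are fixed.

The next theorem shows that no rate of divergence can be asserted in (3.1) when $k\ge1$.

**Theorem 2.** *Let $d\ge2$, $\ell\in\mathbf N$, $s\in\{1,d\}$ and $\lambda_n\to\infty$. There are a continuous layer, with $p_q\equiv1$ and $Q=2\cdot4^s(4\ell)^d$, and an integer $n_1$ such that, for $n\ge n_1$,*

$$E_{n,s}(f)\le C\,\omega(f,\lambda_nn^{-1/d})\qquad(f\in C(\mathbf I^d)), \tag{3.5}$$

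$$E_{n,s}(f)\le C\,(\lambda_nn^{-1/d})^r\|f\|_{C^r}\qquad(f\in C^r,\ 0<r\le\ell). \tag{3.6}$$

*Here $C=C(d,\ell)$. The bounds are attained by networks whose knots do not depend on $f$ and whose coefficients are linear in samples of $f$. For $s=d$, the features have Kolmogorov's form $\sum_i\psi_{q,i}(x_i)$.*

**Proof.** We refine two systems alternately, so that one serves while the other is being changed.

Put $F^{(-1)}=F^{(0)}=0$ and $\eta_1=\eta_2=1/4$. At stage $\nu\ge1$, Lemma 1 will turn $F^{(\nu-2)}$ into $F^{(\nu)}$, with tolerance $\eta_\nu$, constant $\Lambda_\nu$ and resolution $J_\nu$. The constant $\Lambda_\nu$ depends only on $F^{(\nu-2)}$ and $\eta_\nu$. Therefore both $\Lambda_\nu$ and $\Lambda_{\nu+1}$ are known before $J_\nu$ is chosen.

As soon as $\Lambda_\nu$ is known, choose an integer $n_\nu\ge\Lambda_\nu$, larger than its predecessors, such that $\lambda_n^d\ge\Lambda_\nu$ for all $n\ge n_\nu$. Carry out stage $\nu$ with $2^{J_\nu d}\ge n_{\nu+1}$.

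This stage supplies finitely many networks. They consist of continuous functions whose coefficients are bounded linear functionals of $f$. So we can choose $\eta_{\nu+2}\le\eta_\nu/2$ such that changing $F^{(\nu)}$ by at most $2\eta_{\nu+2}$ changes each of these networks by at most $2^{-J_\nu\ell}\|f\|$.

All the systems are bounded by $1/2$. The odd and the even ones converge uniformly, and $F^{(\nu)}$ is within $2\eta_{\nu+2}$ of the corresponding limit. Our layer consists of the features of the two limits.

Let $n_\nu\le n<n_{\nu+1}$, and let $j\ge0$ be maximal with $\Lambda_\nu2^{jd}\le n$. Then $j\le J_\nu$ and $2^{-j}\le2\lambda_nn^{-1/d}$. Using the network for $T_{j,J_\nu}f$ with the limiting features, we obtain

$$E_{n,s}(f)\le\|f-T_{j,J_\nu}f\|+2^{-j\ell}\|f\|.$$

With (2.2), this gives (3.6). For (3.5), apply the same bound to $f-f(\mathbf 0)$, add the constant $f(\mathbf 0)$ to one outer function, and use

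$$2^{-j}\|f-f(\mathbf 0)\|\le(\sqrt d+1)\,\omega(f,2^{-j}).\qquad∎$$

Finally, we allow the inner functions to depend on the target.

**Theorem 3.** *Let $d\ge2$, and let $r\in(0,d)$ be a non-integer. There is $f\in C^r(\mathbf I^d)$ that has no representation (1.3) with finite $Q$, continuous $\psi_{q,i}$ of bounded variation, and $g_q\in C^{r/d}$.*

We need the fact that an individual Lipschitz function can be described to accuracy $1/n$ with few bits.

**Lemma 5.** *For $B\in\mathbf N$ and $\eta>0$ there are finite sets $\mathcal L_n$ of functions on $[0,1]$, with $\#\mathcal L_n\le2^{\eta n}$ for large $n$, having the following property. If $\|u\|\le B$ and $u$ is $B$-Lipschitz, then $u$ is within $1/n$ of a member of $\mathcal L_n$ for all $n\ge n(u)$.*

**Proof.** Fix a small $\zeta>0$. List the continuous piecewise linear functions $P$ with $P(0)=0$, rational nodes, and rational slopes in $[-B,B]$. By approximating $u'$ in $L^1$, we find such a $P$ for which $v:=u-P$ has variation at most $\zeta$. The function $v$ is $2B$-Lipschitz.

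Mark successively the first points at which $v$ differs by $1/(3n)$ from its value at the preceding mark, starting from $0$. There are at most $3\zeta n$ new marks, at least $1/(6Bn)$ apart. They define a step function within $1/(3n)$ of $v$, with jumps $\pm1/(3n)$. Round its initial value to a multiple of $1/(3n)$, and round each jump position up to a multiple of $1/(6Bn)$. The resulting function is within $1/n$ of $v$.

Let $\mathcal L_n$ consist of all sums of such a step function and one of the first $n$ functions $P$. Then

$$\log_2\#\mathcal L_n\le O(\log n)+3\zeta n\log_2(4\mathrm eB/\zeta).$$

This is at most $\eta n$ for small $\zeta$ and large $n$. ∎

**Proof of Theorem 3.** We construct

$$f=\sum_{j\ge1}m_j^{-r}f_{\tau_j},\qquad m_{j+1}\ge2m_j,$$

where $f_{\tau_j}$ uses $m_j^d$ cubes. The derivatives of order $l$ of the $j$-th term are $O(m_j^{l-r})$. As $r$ is not an integer, every such sum has $C^r$ norm bounded in terms of $d$ and $r$. In particular, $\omega(f,h)\le C_0h^{r/d}$ with $C_0=C_0(d,r)$.

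Say that inner functions have *type* $(Q,B)$ if there are $Q$ features and all $\psi_{q,i}$ are continuous, with uniform norm and variation at most $B\in\mathbf N$. For such functions, normalize

$$x\mapsto x+\sum_q\operatorname{Var}(\psi_{q,i};[0,x])$$

to a homeomorphism of $[0,1]$, and let $\xi_i$ be its inverse. The $d(Q+1)$ functions

$$\xi_i,\qquad\psi_{q,i}\circ\xi_i \tag{3.7}$$

are bounded by $1+QB$ and are $(1+QB)$-Lipschitz.

For each type put

$$C_1:=C_0(2\sqrt d)^{r/d}+QB(2d)^{r/d}+QB(2dB)^{r/d},$$

and choose an integer $K$ with $C_1K^{-r/d}<1/(2A+2)$. Take $t$ from Lemma 4 with $k=0$. Take $\mathcal L_n$ from Lemma 5 with the bound $1+QB$ and $\eta=1/(8Kd(Q+1))$.

*Construction of $f$.* Enumerate the triples $(Q,B,\delta)$ with $1/\delta\in\mathbf N$ so that each occurs infinitely often. At step $j$, take the $j$-th triple and let $f_0$ be the sum of the earlier terms. Choose $m=m_j$ large, and put $M=m^d$ and $n=KM$.

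Call inner functions of type $(Q,B)$ *admissible* if their layer, with $p_q\equiv1$, is $(t,\delta)$-redundant and each function (3.7) is within $1/n$ of a member of $\mathcal L_n$. Sort them according to a choice of these members. This gives at most $2^{M/8}$ classes. Choose a representative of each.

Since $2^{M/8}2^{3M/4}<2^M$, Lemma 4 gives $\tau_j$ such that

$$E_{n,0}(f_0+m^{-r}f_{\tau_j})\ge\frac{m^{-r}}{A+1}$$

for every representative. Choose all later $m_{j'}$ so large that the later terms have total uniform norm at most $m^{-r}/(2A+2)$. Then, for every representative,

$$E_{n,0}(f)\ge\frac{m^{-r}}{2A+2}. \tag{3.8}$$

*No representation exists.* Suppose that $f$ has a representation as in the theorem. Extend each $g_q$ by constants outside the range of its feature $\psi_q$. Choose $B$ so that the inner functions have type $(Q,B)$ and the Hölder constants of the $g_q$ are at most $B$. By Lemmas 3 and 5, the inner functions are admissible at some step belonging to this type. Mark their representative by an asterisk.

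Given $\mathbf y^*\in\mathbf I^d$, write $y_i^*=\xi_i^*(u_i)$ and put $y_i:=\xi_i(u_i)$. Then

$$|\mathbf y-\mathbf y^*|\le2\sqrt d/n,\qquad|\psi_q(\mathbf y)-\psi_q^*(\mathbf y^*)|\le2d/n.$$

Applying (1.3) at $\mathbf y$ gives

$$\Big|f(\mathbf y^*)-\sum_qg_q(\psi_q^*(\mathbf y^*))\Big|\le C_0(2\sqrt d/n)^{r/d}+QB(2d/n)^{r/d}.$$

Replace each $g_q$ by a step function with $n$ equal pieces on $[-dB,dB]$. For the representative we obtain

$$E_{n,0}(f)\le C_1n^{-r/d}=C_1K^{-r/d}m^{-r}<\frac{m^{-r}}{2A+2}.$$

This contradicts (3.8). ∎

## 4. Examples

An arbitrarily slow divergence cannot be displayed by simulation. We instead apply the theorems to the two activations tested in [6], and then examine the hypotheses. Consider the networks

$$c_0+\sum_{i=1}^nc_i\,\sigma\big(a_i\psi_{q_i}(\mathbf x)+b_i\big) \tag{4.1}$$

with finitely many fixed continuous features and $d\ge2$.

**Piecewise polynomial activations.** Let $\sigma$ have finitely many polynomial pieces, as the Heaviside function, the ramp $\min(1,t_+)$ and the ReLU do. Then (4.1) lies in $\Phi_{Cn,k}$, with $C$ and $k$ depending on $\sigma$. By Theorem 1, a generic $f\in C^1$ violates (1.2) for every constant. For the ramp and the ReLU, Theorem 2 with $s=1$ shows that any loss tending to infinity can be achieved, because on a bounded interval $(t-b)_+$ is a rescaled ramp.

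**The logistic function.** Let $\sigma$ have bounded variation, and suppose that $\sum_{i\ge1}|c_i|=O(n^{1-1/d})$. The networks of [6] satisfy this bound for Lipschitz targets. Each outer function then has variation $O(n^{1-1/d})$, so (4.1) is within $O(n^{-1/d})$ of $\Phi_{n,0}$. Such networks therefore miss the rate $n^{-1/d}$ for a generic $f\in C^1$.

**The hypotheses.** Continuity cannot be dropped. Let $H:[0,1]\to\mathbf I^d$ be a Hilbert curve, which is Hölder of order $1/d$, and let $\psi$ be a right inverse. Then $f=(f\circ H)\circ\psi$, and Chen's theorem gives (1.2) with this single fixed feature.

Independence of $n$ cannot be dropped either. Lemma 1 with $F=0$, $s=1$ and $j=J$ gives (1.2) with a bounded number of continuous features that depend on $n$.

Some restriction on $\sigma$ is also necessary. With Kolmogorov's features and the sigmoidal function of Maiorov and Pinkus [18], a bounded number of neurons gives arbitrary accuracy.

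## 5. Conclusion

For $d\ge2$, no fixed finite continuous pre-handling layer gives the Jackson rate with outer splines of fixed degree. Suitable layers miss it by an arbitrarily slowly growing factor when the degree is at least one, or at least $d$ for features of Kolmogorov's form. The obstruction is that a Cantor set cannot disconnect the cube. It also excludes the borderline outer smoothness $r/d$ in Kolmogorov superpositions, under the assumptions of Corollary 1 and Theorem 3.

Two questions are left open. Theorem 1 does not cover logistic networks with unrestricted outer weights. Theorem 2 uses large coefficients and does not determine the smallest possible loss for step functions.

## References

[1] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Syst. 2 (1989) 303–314.

[2] M. Leshno, V.Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861–867.

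[3] D.B. Chen, Degree of approximation by superpositions of a sigmoidal function, Approx. Theory Appl. 9 (1993) 17–28.

[4] H.N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164–177.

[5] T. Mao, J.W. Siegel, J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.

[6] S. Lin, Y. Rong, Z. Xu, Multivariate Jackson-type inequality for a new type neural network approximation, Appl. Math. Modell. (2014), doi:10.1016/j.apm.2014.05.018.

[7] A.N. Kolmogorov, On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition, Dokl. Akad. Nauk SSSR 114 (1957) 953–956.

[8] B.L. Fridman, An improvement in the smoothness of the functions in Kolmogorov's theorem on superpositions, Dokl. Akad. Nauk SSSR 177 (1967) 1019–1022.

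[9] A.G. Vitushkin, G.M. Henkin, Linear superpositions of functions, Russian Math. Surveys 22 (1) (1967) 77–125.

[10] F. Girosi, T. Poggio, Representation properties of networks: Kolmogorov's theorem is irrelevant, Neural Comput. 1 (1989) 465–469.

[11] V. Kůrková, Kolmogorov's theorem is relevant, Neural Comput. 3 (1991) 617–622.

[12] M.-J. Lai, Z. Shen, The Kolmogorov superposition theorem can break the curse of dimensionality when approximating high dimensional functions, arXiv:2112.09963.

[13] G.G. Lorentz, Metric entropy, widths, and superpositions of functions, Amer. Math. Monthly 69 (1962) 469–485.

[14] J. Schmidt-Hieber, The Kolmogorov–Arnold representation theorem revisited, Neural Networks 137 (2021) 119–126.

[15] J. Katz, L. Trevisan, On the efficiency of local decoding procedures for error-correcting codes, in: Proc. 32nd ACM Symposium on Theory of Computing, 2000, pp. 80–86.

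[16] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[17] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, Princeton, 1941.

[18] V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, Neurocomputing 25 (1999) 81–91.
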